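# Bracketing Right Hand Sides That Are Only Partly Observed

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study $n$ linear inequalities with rational data and a right hand side perturbed by $\xi\in R^m$:

$$\text{Find } x_j(\xi)\ \text{ such that }\ b+E\xi+\sum_j P_j\,x_j(\xi)\ge 0,$$

where each $x_j$ may depend only on a prescribed set of coordinates of $\xi$. Let $r$, assumed positive and finite, be the radius of the largest Euclidean ball of perturbations that can be met. Let $k\le m$ be the width of the information pattern; $k=1$ for a time-staged problem with any number of stages. We construct in deterministic polynomial time a policy, with a guaranteed radius, that is within a factor $O((km)^{1/4}\log^2(2mn))$ of $r$. The exponent cannot be lowered. For unrestricted patterns it is NP-hard to come within $m^{1/2-\epsilon}$, even if each variable observes only four coordinates. For $k\le m^\gamma$ with fixed $0\le\gamma<1$, no polynomial algorithm estimates $r$ within $m^{(1+\gamma)/4-\epsilon}$, assuming the randomized Exponential Time Hypothesis.

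Dantzig [1] assumed that a linear program stays feasible under every perturbation of its right hand side of length less than a given $r$. He aimed von Neumann's algorithm at $m+1$ targets around the origin and combined the results by a linear correction. If the targets are hit exactly, that correction solves all right hand sides in a ball of radius about $r/m$ by one affine formula.

A formula prepared in advance matters most when the program cannot be solved afresh, because some variables must be fixed before the whole right hand side is known. This happens in planning over time and in decentralized planning. We ask how much of the radius $r$ can then be secured in polynomial time.

Write the system as

$$b+E\xi+Px\ge 0. \tag{1}$$

Equations, sign restrictions and a bound on cost may be among the $n$ rows. Variable $j$ *observes* a set $O_j\subseteq\{1,\dots,m\}$. A *policy* is any family of functions $x_j(\xi)$ in which $x_j$ depends only on the coordinates in $O_j$. For $2\le p\le\infty$, let $r_p$ be the supremum of the radii of the $\ell_p$-balls about $0$ on which some policy satisfies (1). We put $r=r_2$ and assume $0<r<\infty$. Unmarked norms are Euclidean. When every variable observes everything, $r$ is Dantzig's radius. To *estimate $r$ within $\alpha$* is to return a number in $[r/\alpha,r]$.

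Write $s\preceq t$ if every variable that observes $t$ also observes $s$. The *width* $k$ is the least number of chains $t_1\preceq t_2\preceq\cdots$ into which the coordinates can be partitioned. Such a partition is found by bipartite matching. In a time-staged problem the $O_j$ are initial segments, so $k=1$.

We prove three theorems.

- The Bracketing Theorem attains the factor $(km)^{1/4}$, up to logarithms. In particular it attains $m^{1/4}$ for every time-staged problem.
- The Affine Barrier Theorem shows that for unrestricted patterns no efficient method improves on the exponent $1/2$ of affine policies, unless P = NP. This holds for balls and boxes alike.
- The Width Theorem shows, under a stronger hypothesis, that $(km)^{1/4}$ is the right order for estimating $r$ at the smaller widths as well.

The model and its affine policies are due to Ben-Tal, Goryashko, Guslitzer and Nemirovski [2]. Under sign assumptions, Bertsimas and Goyal [3] proved a factor $O(\sqrt m)$ in cost for two-stage affine policies. Ben-Tal, El Housni and Goyal [4] obtained $O(m^{1/4})$ for two-stage covering problems over the nonnegative part of the ball, and Thomä, Walther and Schiffer [5] carried that approach to many stages. Both replace a right hand side by a larger one, which is not possible when (1) contains equations. For radii of convex bodies given by oracles, the best factor is of order $\sqrt{m/\log m}$ [6]. Hardness of exact decentralized decision problems goes back at least to [7].

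Affine policies cannot give our bound. For $x_t\ge\pm\xi_t$, $\sum x_t\le1$, we have $r=m^{-1/2}$. An affine policy valid to radius $\rho$ has $x_t(0)\ge\rho$, so $\rho\le 1/m$.

Our policy uses two brackets. The first is affine, and its rows identify the directions in which it is weak. The second consists of exact solutions aimed at pieces of those directions. As $\xi$ arrives we split it into a light combination of the second targets and a remainder that the affine bracket can correct.

**The Affine Bracket:** Put $\kappa=\sqrt{2\ln 2n}$. The estimate in the next proof is a form of the level-one inequality for functions on the cube [8].

**Fact 1.** For any pattern we can compute in polynomial time a number $\rho\ge r_p\,m^{-1/p}/(4\kappa)$ and a policy $x^0+\sum_t\xi_t y^t$, with $y^t_j=0$ for $t\notin O_j$, that satisfies (1) whenever $\|\xi\|\le\rho$.

**Proof:** Let $\Lambda$ be the set of points of $(2m)^{-1}Z^m$ in the unit ball. Rounding a unit vector toward zero moves it by at most $1/2$, so the convex hull of $\Lambda$ contains the ball of radius $1/2$. With $E_t$ the columns of $E$, maximize $\rho'$ subject to

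$$b+Px^0+\sum_t a_t(\rho'E_t+Pz^t)\ge0\quad(a\in\Lambda),\qquad z^t_j=0\quad(t\notin O_j). \tag{2}$$

A linear function can be minimized over $\Lambda$ by dynamic programming on the integer $\sum(2ma_t)^2\le4m^2$. Thus (2) has a polynomial separation routine and is solvable in polynomial time [9]. Take $\rho=\rho'/2$ and $y^t=z^t/\rho'$. The optimum is finite because $\rho\le r$.

To bound it below, let $0<\delta<r_pm^{-1/p}$. Take a policy $x$ that is feasible at all points $\delta\sigma$, $\sigma\in\{\pm1\}^m$. Let $s_i(\sigma)\ge0$ be the slack of row $i$, with mean $\mu_i$ over uniform $\sigma$ and maximum $M_i$, attained at $\sigma^i$. Let $\bar x$ be the average of the $2n$ vectors $x(\pm\delta\sigma^i)$. Its slacks at $\xi=0$ satisfy $\bar s_i\ge M_i/(2n)$. For $\|a\|\le1$, Hoeffding's inequality gives $\mathbf E(-a\cdot\sigma-\kappa)_+\le e^{-\kappa^2/2}/\kappa\le1/(2n)$. Hence

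$$-\mathbf E[(a\cdot\sigma)s_i(\sigma)]\le\kappa\mu_i+M_i/(2n)\le\kappa(\mu_i+\bar s_i).$$

Set $x^0=(\mathbf Ex+\bar x)/2$, $z^t=\mathbf E[\sigma_tx]/(2\kappa)$ and $\rho'=\delta/(2\kappa)$. Then $z^t_j=0$ for $t\notin O_j$. Row $i$ of (2) equals $(\mu_i+\bar s_i)/2+\mathbf E[(a\cdot\sigma)s_i]/(2\kappa)$, which is nonnegative. ∎

The Euclidean ball of radius $\rho$ contains the $\ell_p$-ball of radius $\rho m^{1/p-1/2}$. So this affine policy is within $4\kappa\sqrt m$ of $r_p$, for every pattern and every $p\ge2$.

**Splitting the Perturbation as It Arrives:** Let $u_1,\dots,u_M\in R^m$ have norm at most $1$, and let $\tau,\beta>0$. Pad with zero coordinates so that $m=2^L$, and put $K=L+1$. For $0\le l\le L$, let $[t]_l$ be the largest multiple of $2^l$ strictly below $t$. Put $c=\beta^2/(4\tau M)$. Define $w_1,w_2,\dots$ in turn by

$$\theta_i(t)=c\,\exp\Big(\tau^{-1}\sum_{s\le t}u_{is}w_s\Big), \tag{3}$$

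$$w_t+\sum_{l=0}^L\sum_i\big(\theta_i(t)-\theta_i([t]_l)\big)u_{it}=\xi_t. \tag{4}$$

The left side of (4) has derivative at least $1$ in $w_t$, so the solution exists and is unique. The weights (3) are those of exponentiated gradient prediction [10]. The lagged terms in (4) are subtracted in order to control the movement of the weights on every time scale.

For a dyadic interval $I=(a,a']$ write $\Delta_If=f(a')-f(a)$. A *pair* $(I,J)$ consists either of the left and right halves of a dyadic interval, or of $I=J=\{t\}$. Its *level* is $l$, where $|I\cup J|=2^l$. Let $u^J$ be $u$ with the coordinates outside $J$ set to zero.

For $l\ge1$, the difference $\theta_i([t]_{l-1})-\theta_i([t]_l)$ equals $\Delta_I\theta_i$ if $t\in J$ for a pair of level $l$, and is zero otherwise. Telescoping in (4) therefore gives

$$\xi=w+\sum_i\sum_{(I,J)}\alpha_{iIJ}\,u_i^J,\qquad \alpha_{iIJ}=(K-\text{level})\,\Delta_I\theta_i. \tag{5}$$

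Each coefficient is known by the time the first coordinate of $J$ has been seen.

**Fact 2.** If $\|\xi\|\le\beta$, then

$$u_i\cdot w\le\tau\ln 4M\ \text{ for all } i,\qquad \sum|\alpha_{iIJ}|\,\|u_i^J\|\le 2K^2\beta^2/\tau. \tag{6}$$

**Proof:** By (3), $u_{it}w_t=\tau\ln(\theta_i(t)/\theta_i(t-1))$. Therefore $\theta_i(t)u_{it}w_t\ge\tau(\theta_i(t)-\theta_i(t-1))$. Summing over a dyadic interval $I=(a,a']$ and using $\ln z\le2(\sqrt z-1)$, we get

$$\sum_{t\in I}(\theta_i(t)-\theta_i(a))u_{it}w_t\ \ge\ \tau\Big[\Delta_I\theta_i-\theta_i(a)\ln\frac{\theta_i(a')}{\theta_i(a)}\Big]\ \ge\ \tau\big(\Delta_I\sqrt{\theta_i}\big)^2 .$$

Let $H_i$ be the sum of $(\Delta_I\sqrt{\theta_i})^2$ over all dyadic intervals. By (4), the left sides add up over all $i$ and $I$ to $w\cdot(\xi-w)$, which is at most $\|\xi\|^2/4$. Hence

$$\sum_iH_i\le\beta^2/(4\tau)=Mc. \tag{7}$$

The interval $(0,m]$ alone shows that $\sqrt{\theta_i(m)}\le\sqrt c\,(1+\sqrt M)$. This is the first claim.

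Put $X_i=\sqrt{KH_i}$. Every interval $(0,t]$ is a disjoint union of at most $K$ dyadic intervals, so $\sqrt{\theta_i(t)}\le\sqrt c+X_i$. It follows that $|\Delta_I\theta_i|\le2(\sqrt c+X_i)|\Delta_I\sqrt{\theta_i}|$. Each $I$ is the first member of at most two pairs, and the $J$ of any one level are disjoint. By Cauchy–Schwarz,

$$\sum_{(I,J)}|\Delta_I\sqrt{\theta_i}|\,\|u_i^J\|\le\sqrt{2H_i}\sqrt K=\sqrt2X_i .$$

By (7), the sum in (6) is therefore at most

$$2\sqrt2K\sum_i(\sqrt cX_i+X_i^2)\le\sqrt2K\sum_i(c+3X_i^2)\le4\sqrt2K^2Mc=\sqrt2K^2\beta^2/\tau.\qquad∎$$

**Bracketing Theorem:** Given a rational system (1) of width $k$ with $0<r<\infty$, a deterministic polynomial algorithm finds a number

$$\beta\ \ge\ \frac{r}{C\,(km)^{1/4}\,\log(2m)\,\log^{3/4}(2nk)} \tag{8}$$

and a policy that satisfies (1) exactly whenever $\|\xi\|\le\beta$. Here $C$ is an absolute constant. At rational $\xi$ the policy can be evaluated in polynomial time.

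**Proof:** Number the coordinates chain after chain, each chain in increasing order. For a rational vector $v\ne0$, let $\nu(v)$ be a rational number in $[\|v\|,2\|v\|]$.

Apply Fact 1 with $p=2$. Row $i$ of the affine policy has slack $s_i^0+v_i\cdot\xi$, where $\rho\|v_i\|\le s_i^0$. Let $v_{i1},\dots,v_{ik}$ be the restrictions of $v_i$ to the chains. For the vectors $u$ of Fact 2 take the $M=nk$ vectors $-v_{ih}/\nu(v_{ih})$, or $0$ when $v_{ih}=0$.

The second set of targets consists of the vectors $g=\pm u^J/\nu(u^J)$, for these $u$ and all dyadic $J$ with $u^J\neq0$. There are $O(nkm)$ of them, and $\|g\|\le1$. Solve the linear program of maximizing $\lambda$ subject to

$$s^1=b+Px^1\ge0,\qquad s^g=b+\lambda Eg+P(x^1+z^g)\ge0\ \text{ for all } g, \tag{9}$$

where $z_j^g=0$ if $O_j$ misses the support of $g$. A policy valid to radius $\lambda$ supplies the solution $x^1=x(0)$, $z^g=x(\lambda g)-x(0)$. Thus the optimum is at least $r$. The construction below works for any feasible $\lambda>0$ and gives a radius proportional to $\sqrt\lambda$, so the optimum is finite.

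Choose rationals $\tau$ and $\beta$, each at least half its bound, with

$$\tau\le\frac{\rho}{8\sqrt k\,\ln4M},\qquad\beta\le\frac{\sqrt{\lambda\tau}}{4K}.$$

Since $\lambda\ge r$ and $\rho\ge r/(4\kappa\sqrt m)$, inequality (8) holds.

Let $\|\xi\|\le\beta$. Rewrite (5), term by term, as $\xi=w+\sum\alpha_g\,g$ with $\alpha_g\ge0$. Fact 2 gives

$$\sum\alpha_g\le\frac{4K^2\beta^2}{\tau}\le\frac\lambda4,\qquad -v_i\cdot w\le 2\sqrt k\,\|v_i\|\,\tau\ln4M\le \frac{s_i^0}4. \tag{10}$$

The policy is

$$x(\xi)=\tfrac12(x^0+x^1)+\sum_tw_ty^t+\sum\frac{\alpha_g}{\lambda}z^g. \tag{11}$$

Its slack in row $i$ is

$$\Big(\tfrac12s_i^0+v_i\cdot w\Big)+\Big(\tfrac12-\sum\frac{\alpha_g}\lambda\Big)s_i^1+\sum\frac{\alpha_g}\lambda s_i^g ,$$

and all three terms are nonnegative by (10).

We check that (11) respects the pattern. Each $u$ is supported on one chain, so (3) and (4) decouple by chains. Thus $w_t$ depends only on the coordinates of its own chain up to $t$. The same is true of $\alpha_g$, for every $t$ in the support of $g$. If $y_j^t\ne0$ or $z_j^g\ne0$, then variable $j$ observes such a $t$. Hence it observes all earlier coordinates of that chain.

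It remains to consider precision. We have $\beta\le r\le4\kappa\sqrt m\,\rho$, so $\beta/\tau$ is polynomially bounded. By the proof of Fact 2, so are all $\theta_i(t)/\tau$, and $\|w\|\le\beta$. Since (4) has slope at least $1$, small errors in earlier $w_s$ grow by at most a polynomial factor in each step. Bisection with a fixed polynomial number of bits therefore gives rational coefficients whose total error is below $\min(\rho,\lambda)/4$. Use these in (11), and redefine $w=\xi-\sum\alpha_gg$ exactly. The dependence on coordinates is unchanged. The outer bounds in (10) become $\lambda/2$ and $s_i^0/2$, which suffice. ∎

**Comment:** For a time-staged problem the theorem also covers an ellipsoid $\{A\xi:\|\xi\|\le1\}$ with $A$ rational, nonsingular and lower triangular. The first $t$ coordinates of $A\xi$ and of $\xi$ determine each other. Thus the perturbations may be correlated across stages.

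**Hiding a Quartic Form in the Pattern:** Both lower bounds come from one construction. Its data are as follows.

- A quartic form $F$ on $R^N$, whose coefficients have absolute sum at most $\Gamma$, where $\Gamma\ge1$. Let $T$ be the symmetric 4-linear form with $T(z,z,z,z)=F(z)$.
- A polytope $Q\subset R^D$ containing $0$, given as a linear image of an explicit polytope. Put $h_Q(\eta)=\max_{y\in Q}y\cdot\eta$.
- An integer $k\ge1$.

Let $\xi=(\xi^1,\dots,\xi^k)$ have $k$ blocks in $R^D$, so that $m=kD$. Let $\mathcal X$ be a list of $k\times N$ sign matrices such that any eight entries of a uniformly chosen member are independent and unbiased. Such a list can be built in time polynomial in $kN$ [11]. Write $X_t$ for row $t$ of $X$.

For each ordered quadruple $S=(t_1,\dots,t_4)$ of distinct blocks, introduce a variable $x_S$ that observes these four blocks. Put $T(X_S)=T(X_{t_1},\dots,X_{t_4})$. The constraints are

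$$1-h_Q\Big(\sum_tX_{t1}\xi^t\Big)+\sum_ST(X_S)\,x_S\ge0\qquad(X\in\mathcal X). \tag{12}$$

By linear programming duality, each is equivalent to a polynomial number of linear rows in auxiliary variables that observe everything. We add a row bounding the first coordinate of $\xi$ by $1$, so that $0<r\le1$. Each block is a chain, so the width is at most $k$.

**Fact 3.** (a) If $F(z)\ge\|z\|_\infty^4$ for all $z$, and $Q$ lies in the ball of radius $R\ge1$ about $0$, then $r\ge1/(5R\sqrt\Gamma)$.

(b) Let $0\ne y\in Q$, let $\delta>0$, and let $z\in\{\pm1\}^N$ have $z_1=1$. For $\sigma\in\{\pm1\}^k$, let $\xi(\sigma)$ have blocks $\delta\sigma_ty/\|y\|$. If a policy is feasible at all $\xi(\sigma)$, then

$$\frac{\delta k\|y\|}{N}\le1+\frac{F(z)\,\Theta}{N^4},\qquad\Theta=\sum_S2^{-k}\sum_\sigma x_S(\xi(\sigma))\prod_{t\in S}\sigma_t. \tag{13}$$

**Proof:** (a) Let $g$ be a standard Gaussian vector in $R^D$ and put $\zeta_t=g\cdot\xi^t$. Take $x_S=R^4\,\mathbf E\prod_{t\in S}\zeta_t$.

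Fix $X$. Put $v_t=\zeta_tX_t$, $v=\sum v_t$, $B=\|v\|_\infty$ and $Z^2=\sum\zeta_t^2$. By inclusion and exclusion, the sum of $T(v_{t_1},\dots,v_{t_4})$ over distinct indices is

$$F(v)-6\sum_tT(v_t,v_t,v,v)+8\sum_tT(v_t,v_t,v_t,v)+3\sum_{s,t}T(v_s,v_s,v_t,v_t)-6\sum_tF(v_t).$$

This is at least

$$B^4-\Gamma(6Z^2B^2+8Z^3B+9Z^4)\ \ge\ B^4-10\Gamma Z^2B^2-13\Gamma Z^4\ \ge\ \tfrac12B^4-63\Gamma^2Z^4 .$$

Let $\eta=\sum X_{t1}\xi^t$. The first coordinate of $v$ is $g\cdot\eta$, so $\mathbf EB^4\ge3\|\eta\|^4$. Also $\mathbf EZ^4\le3\|\xi\|^4$. With $a=R\|\eta\|$, the left side of (12) is at least

$$1-a+\tfrac32a^4-189\,\Gamma^2R^4\|\xi\|^4 .$$

Since $1-a+\frac32a^4\ge\frac12$, this is positive for $\|\xi\|\le1/(5R\sqrt\Gamma)$.

(b) Draw $X$ uniformly from $\mathcal X$. Given $X$, draw the $\sigma_t$ independently with means $X_t\cdot z/N$. We average (12) at $\xi(\sigma)$. The term $h_Q$ is at least $\delta\|y\|\sum X_{t1}\sigma_t$, which has mean $\delta\|y\|k/N$.

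The value of $x_S$ depends only on the four signs $\sigma_t$, $t\in S$. For a fixed choice of these signs, its coefficient in the average is

$$\mathbf E\Big[T(X_S)\prod_{t\in S}\frac{1+\sigma_tX_t\cdot z/N}{2}\Big].$$

The expression has degree at most eight in $X$, so we may treat all entries as independent. Then $\mathbf E[X_t(1+\sigma_tX_t\cdot z/N)]=\sigma_tz/N$. By multilinearity the coefficient is $F(z)\prod_{t\in S}\sigma_t/(16N^4)$. Summing gives (13). ∎

We reduce from the NP-complete problem Not-All-Equal 3-SAT, using a standard encoding by a quartic (compare [12]). A clause consists of three literals $l_1,l_2,l_3$, each of the form $\pm z_i$. It requires that they not be all equal. Solutions come in pairs $\pm z$. Put

$$F(z)=16\sum_i(z_i^2-z_1^2)^2+\sum_{\text{clauses}}(l_1l_2+l_2l_3+l_1l_3+z_1^2)^2 . \tag{14}$$

Then $\Gamma=O(N^3)$, and $F$ vanishes at every solution.

Suppose $\|z\|_\infty=1$ and $F(z)<1$. The first sum forces $z_i^2>1/2$ for all $i$. A clause whose literals all had the same sign would then contribute more than $1$. Hence

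$$\|z\|_\infty=1,\ F(z)<1\quad\Longrightarrow\quad\text{all } z_i^2>\tfrac12\ \text{ and sign}(z)\text{ is a solution.} \tag{15}$$

**Affine Barrier Theorem:** Given fixed $2\le p\le\infty$ and $0<\epsilon<1/2$, and given that P $\ne$ NP, no polynomial algorithm can do either of the following:

(i) estimate $r_p$ within $m^{1/2-\epsilon}$;

(ii) produce a policy, evaluable in polynomial time, that is feasible on the $\ell_p$-ball of radius $r_p/m^{1/2-\epsilon}$.

This holds even for systems of size polynomial in $m$ in which each variable observes four coordinates.

**Proof:** Take $D=1$, $Q=[-1,1]$, $F$ as in (14), and $m=k=N^{\lceil3/\epsilon\rceil}$. Each constraint (12) is two linear rows, with no auxiliary variables.

(i) If the formula has a solution, Fact 3(b) with $y=1$ gives $\delta\le N/m$. Therefore $r_p\le Nm^{1/p-1}$. If it has none, (15) and Fact 3(a) give

$$r_p\ge m^{1/p-1/2}/O(N^{3/2}). \tag{16}$$

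The ratio of the two bounds is $\sqrt m/O(N^{5/2})$, which exceeds $m^{1/2-\epsilon}$ for large $N$.

(ii) Suppose the formula has a solution, and fix $i\ge2$. Add to (12) a second family of variables $x'_S$, built in the same way from $F'(z)=z_1^3z_i$.

Assume first that $z_1z_i$ has the same value $s$ in all solutions. By (15), $8F+4sF'\ge\|z\|_\infty^4$. Give $x_S$ and $x_S'$ respectively $8$ and $4s$ times the value used in Fact 3(a). This shows that (16) holds.

For large $N$, the policy returned by the algorithm is therefore feasible at all $\xi(\sigma)$ with $\delta=2N/m$. The proof of (13), applied at a solution with $z_1=1$, now gives $2\le1+s\Theta'/N^4$, where $\Theta'$ is formed from the $x'_S$. Hence $s$ is the sign of $\Theta'$. We can compute $\Theta'$ from sixteen values of each $x_S'$.

If instead both values of $z_1z_i$ occur, either choice of $s$ is safe. In every case, then, the sign of $\Theta'$ (taken as $+1$ at zero) is a value $s$ for which we may add the clause $(z_1,z_1,-sz_i)$ and keep a solution. Doing this for $i=2,\dots,N$ produces a solution whenever one exists. ∎

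**Smaller Widths:** For $k<m$ we need a polytope $Q$ whose radius is itself hard to estimate. The next proof combines three familiar devices: a few large local variables, as in Dinur and Manurangsi [13]; linear fingerprints of Reed–Solomon codewords; and an estimate of Kashin type for a random sign matrix.

Let $N$ be large. Put $d=\lceil\sqrt N\rceil$, and let $q$ be a prime between $2^{\lceil N^{1/4}\rceil}$ and twice that number. Then $q$ exceeds the number of clauses.

**Fact 4.** From a formula on $N$ variables, a randomized algorithm builds $Q\subset R^{q^2}$ in time $q^{O(d)}$ with the following properties. If the formula has a solution, $Q$ contains a point of norm $q$. If it has none, then with probability at least $9/10$ every point of $Q$ has norm $O(\sqrt{qN})$.

**Proof:** Let $\mathbb F$ be the field with $q$ elements, and let $\mathcal L$ be the set of polynomials over $\mathbb F$ of degree less than $d$. Split the variables into $d$ groups of at most $d$. Encode an assignment to group $i$ as a polynomial $f_i\in\mathcal L$ with coefficients $0$ and $1$. For a clause $e$, a subscript $e$ denotes restriction to the groups that $e$ touches.

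The unknowns are the following nonnegative measures, all with the same total mass, which is at most $1$:

- $\mu_a$ on $\mathbb F^d$, for each $a\in\mathbb F$;
- $\omega_A$ on $\mathcal L^4$, for each matrix $A\in\mathbb F^{4\times d}$;
- $\pi_{A,e}$ on the pairs $(f_e,\phi)$, where $f_e$ encodes an assignment satisfying $e$ and $\phi\in\mathcal L^4$.

We impose two kinds of linear equations. First, the $\phi$-marginal of $\pi_{A,e}$ is $\omega_A$. Second, for each $a$, the image of $\pi_{A,e}$ under evaluation at $a$ equals the image of $\mu_a$ under $z\mapsto(z_e,Az)$.

Let $G$ be a uniformly random $q\times q^d$ sign matrix. Define $Q$ as the set of vectors $(G\mu_a)_{a\in\mathbb F}$. A solution $f$ gives point masses at $f(a)$, $Af$ and $(f_e,Af)$, and hence a vector of $q^2$ signs.

Now suppose there is no solution. By scaling we may assume the masses are $1$. Let $H_a=\{z:\mu_a(z)>1/q\}$, so that $|H_a|<q$. We claim that

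$$\sum_a\mu_a(H_a)\le d. \tag{17}$$

Call $z$ *confused* at $a$ if $Az=Az'$ for some $z'\in H_a$ other than $z$. For random $A$, the mean of $\sum_a\mu_a(\text{confused})$ is at most $q\cdot q\cdot q^{-4}$. Fix an $A$ for which this sum is at most $q^{-2}$.

For each $a$ and each point of $AH_a$, fix one preimage in $H_a$. Put $W(\phi)=\{a:\phi(a)\in AH_a\}$. Call $(f_e,\phi)$ *wrong* if, for some $a\in W(\phi)$, the vector $f_e(a)$ differs from the restriction of the fixed preimage of $\phi(a)$. By the second kind of equations, the pairs that are wrong at $a$ have mass at most $\mu_a(\text{confused})$. So $\pi_{A,e}(\text{wrong})\le q^{-2}$ for each $e$.

Let $|W(\phi)|\ge d$, and suppose each clause had a pair $(f_e,\phi)$ that is not wrong. Two clauses sharing a group would give it polynomials that agree at $d$ points, and these would be equal. The $f_e$ would then combine into a solution. Therefore some clause has only wrong pairs with this $\phi$.

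By the first kind of equations, all such $\phi$ together have $\omega_A$-mass at most $q\cdot q^{-2}$. So the mean of $|W(\phi)|$ is at most $(d-1)+1$. That mean equals $\sum_a\mu_a\{z:Az\in AH_a\}$, and (17) follows.

It remains to bound the contribution from outside the $H_a$. For $U\subseteq\mathbb F^d$ with $|U|\le q$, the $q$ coordinates $Y$ of $G\mathbf 1_U/\sqrt q$ are independent and satisfy $\mathbf E\,e^{Y^2/4}\le\sqrt2$. Put $\ell=d\ln q+3$. There are at most $(2q^d)^q$ sets $U$. By Markov's inequality, except with probability $(2\sqrt2e^{-3})^q<1/10$, all of them have $\|G\mathbf 1_U/q\|^2\le4\ell$.

The part of $\mu_a$ outside $H_a$ is a convex combination of such vectors $\mathbf 1_U/q$. Hence $\|G\mu_a\|^2\le2q\,\mu_a(H_a)^2+8\ell$. By (17), the sum over $a$ is at most $2qd+8q\ell=O(qN)$. ∎

The randomized Exponential Time Hypothesis says that no bounded-error algorithm decides 3-SAT on $N$ variables in time $2^{o(N)}$. By the sparsification lemma [14] and the usual linear reduction, it implies the same for Not-All-Equal 3-SAT.

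**Width Theorem:** Given fixed $0\le\gamma<1$ and $0<\epsilon<1/4$, and given the randomized Exponential Time Hypothesis, no randomized polynomial algorithm estimates $r$ within $m^{(1+\gamma)/4-\epsilon}$ on all systems of width at most $m^\gamma$. This holds even if $\log n=O(\log^3m)$.

**Proof:** By lowering $\gamma$ slightly and halving $\epsilon$, we may take $\gamma$ rational. In (12) use $F$ from (14) and $Q$ from Fact 4, both built from the same formula. Take $D=q^2$ and $k=\lfloor D^{\gamma/(1-\gamma)}\rfloor$. Then $m^\gamma/2\le k\le m^\gamma$ and $\log m=\Theta(N^{1/4})$. The system has size $\exp O(N^{3/4})$.

If the formula has a solution, (13) gives $\delta\le N/(kq)$, so $r\le N/(q\sqrt k)$. If it has none, Fact 3(a) gives $r\ge1/O(N^2\sqrt q)$ with probability at least $9/10$. The ratio is

$$\sqrt{kq}\,/\,O(N^3)=(km)^{1/4}/O(N^3)=m^{(1+\gamma)/4-o(1)}.$$

An algorithm as described would thus decide the formula with bounded error in time $\exp O(N^{3/4})$. ∎

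On the hard systems of both theorems, the logarithms in (8) amount to $m^{o(1)}$. Under the stated hypotheses, the best exponent for estimating $r$ at width $m^\gamma$ is therefore $(1+\gamma)/4$ for every $0\le\gamma\le1$.

**A closing remark:** The results concern a fixed matrix $P$ and the worst pattern of each width, and they leave the logarithmic factors open. For $\gamma<1$ the lower bound applies to estimating or guaranteeing the radius. We have not shown that it is hard in that range to produce a good policy without a guarantee. Within these limits, the order in which information arrives decides whether a second bracket is worth computing. If decisions remember the past, it lowers the exponent from $1/2$ to $1/4$, however many stages there are. If the pattern is arbitrary, the affine bracket already has the best exponent that a polynomial method can reach, unless P = NP.

---

[1] G. B. Dantzig, Converting a converging algorithm into a polynomially bounded algorithm, Report SOL 91-5, Stanford University, 1991.

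[2] A. Ben-Tal, A. Goryashko, E. Guslitzer, A. Nemirovski, Adjustable robust solutions of uncertain linear programs, *Math. Program.* 99 (2004).

[3] D. Bertsimas, V. Goyal, On the power and limitations of affine policies in two-stage adaptive optimization, *Math. Program.* 134 (2012).

[4] A. Ben-Tal, O. El Housni, V. Goyal, A tractable approach for designing piecewise affine policies in two-stage adjustable robust optimization, arXiv:1801.06751.

[5] S. Thomä, G. Walther, M. Schiffer, Designing tractable piecewise affine policies for multi-stage adjustable robust optimization, arXiv:2207.00403.

[6] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits, Approximation of diameters: randomization doesn't help, *FOCS* 1998.

[7] C. H. Papadimitriou, J. N. Tsitsiklis, Intractable problems in control theory, *SIAM J. Control Optim.* 24 (1986).

[8] M. Talagrand, How much are increasing sets positively correlated?, *Combinatorica* 16 (1996).

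[9] M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[10] J. Kivinen, M. K. Warmuth, Exponentiated gradient versus gradient descent for linear predictors, *Inform. and Comput.* 132 (1997).

[11] N. Alon, L. Babai, A. Itai, A fast and simple randomized parallel algorithm for the maximal independent set problem, *J. Algorithms* 7 (1986).

[12] K. G. Murty, S. N. Kabadi, Some NP-complete problems in quadratic and nonlinear programming, *Math. Program.* 39 (1987).

[13] I. Dinur, P. Manurangsi, ETH-hardness of approximating 2-CSPs and directed Steiner network, *ITCS* 2018.

[14] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, *J. Comput. System Sci.* 63 (2001).
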